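# Maximum-Entropy Contrastive Learning is Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan et al. (2024) identify the InfoNCE loss with regularized spectral clustering, and they derive this loss by relaxing a maximum entropy program. We ask what the program computes before it is relaxed. The answer is hierarchical clustering. For every similarity graph, the optimal loss $L$ on the $d$-dimensional sphere and the optimal logarithmic Dasgupta cost differ by at most $\frac d2\log d+\log(1+L)+O(d)$. The same holds for the mean logarithmic rank of the positive sample, and for that loss both leading constants are optimal. We also prove that Kernel-InfoNCE with exponent $\gamma$ matches a power version of Dasgupta's cost, up to an error independent of the graph, if and only if $\gamma<1$.

## 1 Introduction

Contrastive learning embeds objects so that each query lies closer to its positive sample than to other objects. The positive pairs form a similarity graph $\pi$, and it is natural to ask which graph problem a given loss solves. HaoChen et al. (2021) answered this for their spectral loss. Tan et al. (2024) answered it for SimCLR (Chen et al., 2020), whose loss they write as a Laplacian quadratic form plus a repulsive regularizer.

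Tan et al. also explain where this loss comes from. They seek a soft version of the *rank* of the positive sample. Their program (P1) supplies one: the largest entropy of a distribution on candidates that is, on average, at least as similar to the query as the positive is. They then replace the constraint by a fixed Lagrange multiplier. The multiplier becomes the temperature, and the resulting loss is Kernel-InfoNCE. They do not study (P1) further.

What clustering would we obtain by minimizing (P1) itself? In this paper, we show that it is hierarchical clustering, in which each edge pays the logarithm of the size of the smallest cluster containing it. This objective involves no kernel, regularizer or embedding. The main step rounds an arbitrary embedding to a tree, without looking at $\pi$ and with no assumption on the density of the points.

Our contributions are as follows.

- We prove that (P1), the mean logarithmic rank and hierarchical clustering have nearly equal optima on every similarity graph. Solutions convert in both directions.
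- We prove that both error terms in the rounding have optimal leading constants. We also show that the equivalence fails for CLIP.
- We determine exactly which power costs bound Kernel-InfoNCE from above and from below. The two ranges meet precisely when $\gamma<1$.

## 2 Background

Logarithms are natural. The letters $C,c$ denote positive constants that may change between occurrences. They are absolute unless we state otherwise.

### 2.1 Contrastive learning: three losses

A *similarity graph* on $n\ge2$ objects is a row-stochastic matrix $\pi$ with zero diagonal. It need not be symmetric. We write $\mathbb E_\pi$ and $\mathbb P_\pi$ for a random pair $(i,j)$ in which the query $i$ is uniform and the positive $j$ is drawn from row $i$.

An embedding $Z=(z_1,\dots,z_n)$ lies on the unit sphere $S^d\subset\mathbb R^{d+1}$. Put $\rho_{ij}=\|z_i-z_j\|$ and fix $\gamma>0$. As in Tan et al., the embedding is unrestricted and all objects other than the query are candidates. Define

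$$
\begin{aligned}
r_{ij}&=\#\{l\ne i:\rho_{il}\le\rho_{ij}\},\\
\ell_{ij}&=\max\Big\{H(\alpha):\ \sum_{l\ne i}\alpha_l\rho_{il}^\gamma\le\rho_{ij}^\gamma\Big\},\\
L_{ij}(\tau)&=\rho_{ij}^\gamma/\tau+\log\sum_{l\ne i}e^{-\rho_{il}^\gamma/\tau}.
\end{aligned}
$$

Here $\alpha$ ranges over distributions on the candidates and $H$ is entropy. These quantities are the rank of the positive, the value of (P1), and the Kernel-InfoNCE loss. SimCLR is the case $\gamma=2$. We have

$$
\log r_{ij}\le \ell_{ij}\le L_{ij}(\tau).\tag{1}
$$

The first inequality holds because the uniform distribution on the $r_{ij}$ nearest candidates is feasible. The second is Gibbs' variational inequality. The optimal values are

$$
\mathrm{Rank}_d=\inf_Z\mathbb E_\pi\log r_{ij},\qquad
\mathrm{ME}_{d,\gamma}=\inf_Z\mathbb E_\pi \ell_{ij},\qquad
\mathrm{NCE}_{d,\gamma}=\inf_{Z,\tau>0}\mathbb E_\pi L_{ij}(\tau).
$$

### 2.2 Hierarchical clustering

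**Definition 2.1.** A *hierarchy* $T$ is a rooted tree whose leaves are the objects. We identify each node with its set of leaves and call it a cluster. Let $T(i,j)$ be the smallest cluster containing $i$ and $j$, and put

$$
\mathrm{HC}=\min_T\ \mathbb E_\pi\log|T(i,j)|.
$$

This is the generalized cost of Dasgupta (2016) for the logarithm. For symmetric $\pi$, it is also the structural entropy of Li and Pan (2016); see Pan et al. (2021).

### 2.3 Geometric tools

We use the following known results.

**Lemma 2.2** (volume comparison). *Let $\lambda\ge1$. On a $d$-dimensional sphere of any radius, a set of diameter at most $\lambda\varepsilon$ splits into at most $(C\lambda)^d$ sets of diameter less than $\varepsilon$.*

**Lemma 2.3** (Charikar et al., 1998). *For every $\Delta>0$, a finite subset of $\mathbb R^{d+1}$ has a random partition into sets of diameter at most $\Delta$ that separates any $x,y$ with probability at most $C\sqrt d\,\|x-y\|/\Delta$.*

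**Lemma 2.4** (Hilbert curve; see Butz, 1969). *For every $n$, there is an injection $h:[n]\to\mathbb Z^d$ with $\|h(a)-h(b)\|_\infty\le4|a-b|^{1/d}$.*

**Lemma 2.5** (Szemerédi and Trotter, 1983). *Any $a$ points and $b$ lines in the plane have at most $C(a^{2/3}b^{2/3}+a+b)$ incidences.*

## 3 Contrastive Learning: Maximum Entropy

### 3.1 Main Theorem

**Theorem 3.1.** *Let $d\ge1$ and $\gamma>0$.*

*(a) Every hierarchy $T$ has an embedding in a great circle such that $\ell_{ij}\le\log|T(i,j)|$ for all $i\ne j$.*

*(b) Every embedding $Z$ in $S^d$ determines a random hierarchy $T$ such that, for every similarity graph $\pi$,*

$$
\mathbb E_T\,\mathbb E_\pi\log|T(i,j)|\le R+\log(1+R)+\tfrac d2\log d+Cd,
\qquad R=\mathbb E_\pi\log r_{ij}.
$$

*Consequently, every similarity graph satisfies*

$$
\mathrm{Rank}_d\le\mathrm{ME}_{d,\gamma}\le\mathrm{HC}
\le\mathrm{Rank}_d+\log(1+\mathrm{Rank}_d)+\tfrac d2\log d+Cd.\tag{2}
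$$

*Proof.* See Appendix A.

**Discussions.** The three optima in (2) lie between $0$ and $\log n$. In fixed dimension, they differ by at most $\log\log n+O(1)$. So (P1) does capture rank at the level of optimal values, as its derivation intended. Neither the exponent $\gamma$ nor the passage from a circle to $S^d$ can change the optimum by more than the error in (2).

Part (b) applies well beyond (P1). A softmax built from any nonincreasing function of distance gives the positive a probability of at most $1/r_{ij}$. Thus no such InfoNCE loss beats the best hierarchy by more than the same error. This includes the Simple Sum kernel of Tan et al. and all temperatures that depend on the query.

### 3.2 Sharpness

**Theorem 3.2.**

*(a) For every $d$, there is a symmetric graph with $\mathrm{HC}\ge\frac d2\log d-Cd$ and $\mathrm{NCE}_{d,\gamma}\le C_\gamma d$ for every $\gamma>0$.*

*(b) There are graphs with $n\to\infty$ such that, for every $d\ge4$,*

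$$
\mathrm{HC}\ge\mathrm{Rank}_d+(1-o(1))\log\log n.
$$

*Proof.* See Appendix A.

**Discussions.** By (1) and part (a), the constant $\frac12$ in (2) is optimal for both the rank loss and (P1). Ordinary SimCLR already attains it. Since $\mathrm{Rank}_d\le\log n$, part (b) shows that the coefficient of $\log(1+\mathrm{Rank}_d)$ cannot be lowered either. The graphs in (b) are asymmetric, and that statement concerns the rank loss only.

## 4 Multi-modal Learning: CLIP

CLIP (Radford et al., 2021) trains on a bipartite pair graph. Its loss is $L_{ij}(\tau)$ with $\gamma=2$, except that the sum includes only candidates from the other modality. The spectral description of Tan et al. carries over to this loss. The hierarchical description does not.

**Proposition 4.1.** *Let $\pi$ be the random walk on a $\Delta$-regular pair graph, and let $d\ge2\Delta$. The infimum of the CLIP loss on $S^d$, over embeddings and temperatures, is $\log\Delta$. On a family of expanders, however, $\mathrm{HC}=\Omega(\log n)$.*

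*Proof.* See Appendix A. The embedding is the classical polynomial construction for sign patterns (Alon et al., 1985).

**Discussions.** Take a cubic bipartite expander and $d=6$. The CLIP optimum is $\log3$. If same-modality candidates are restored, Theorem 3.1 makes the optimum $\Omega(\log n)$ for every nonincreasing radial kernel.

## 5 Using One Temperature

In (P1), each pair has its own Lagrange multiplier. Kernel-InfoNCE shares one multiplier among all pairs, which fixes a length scale. This suggests a hierarchy whose leaves are blocks of objects.

**Definition 5.1.** A *block hierarchy* consists of a partition of the objects into blocks and a hierarchy on those blocks. Let $B(i)$ be the block of $i$. Let $M_{ij}\ge1$ count the blocks in the smallest cluster containing $B(i)$ and $B(j)$. For $p>0$, put

$$
\mathrm{HC}_p=\min\Big\{\frac1n\sum_i\log|B(i)|+\frac1p\log\mathbb E_\pi M_{ij}^p\Big\},
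$$

where the minimum is over block hierarchies.

The first term rewards small blocks. The expectation in the second is Dasgupta's cost for the function $x^p$ on the graph of blocks.

**Theorem 5.2.** *Let $0<\theta<1$ and $\theta\le\gamma$. There is $C=C(\gamma,\theta)$ such that, for every $d$ and every symmetric $\pi$,*

$$
\mathrm{HC}_{\theta/d}-\tfrac d2\log d-Cd\ \le\ \mathrm{NCE}_{d,\gamma}\ \le\ \mathrm{HC}_{\gamma/d}+Cd.
$$

**Theorem 5.3.** *Fix $d$, $\gamma$ and $p$. Over all symmetric graphs:*

*(a) $\mathrm{HC}_p-\mathrm{NCE}_{d,\gamma}$ is bounded above if and only if $p\le\gamma/d$ and $p<1/d$.*

*(b) $\mathrm{NCE}_{d,\gamma}-\mathrm{HC}_p$ is bounded above if and only if $p\ge\gamma/d$.*

*Proofs.* See Appendix A.

**Discussions.** Tan et al. test the exponents $\frac12$, $1$ and $2$, and these fall into three different cases. For $\gamma=\frac12$, the optimum equals $\mathrm{HC}_{1/(2d)}$ up to an error independent of the graph. For the Laplacian kernel, the equivalence fails only at the endpoint $p=1/d$. For SimCLR, neither inequality holds at any $p\in[1/d,2/d)$.

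The proof also gives graphs on which $\mathrm{ME}_{d,\gamma}$ stays bounded while $\mathrm{NCE}_{d,\gamma}\to\infty$. The relaxation of (P1) can therefore lose arbitrarily much, even at the best temperature.

## 6 Related Work

Besides the spectral interpretations above, contrastive learning has been related to neighbor embedding (Hu et al., 2022; Damrich et al., 2023). Tian (2022) gives an entropy-regularized game formulation. Qiu et al. (2023) obtain individual temperatures as Lagrange multipliers. Chami et al. (2020) design a hyperbolic relaxation of Dasgupta's cost. Chatziafratis and Indyk (2023) and Snoeck et al. (2025) prove dimension bounds for preserving distance comparisons and neighborhoods. Our results instead characterize an optimal average loss on each graph.

The closest predecessor of Theorem 3.1(b) is the theorem of Miller et al. (1997) that $k$-nearest-neighbor graphs have separators of size $O_d(k^{1/d}n^{1-1/d})$. Recursive use of their separators gives $\mathrm{HC}\le\log k+O_d(1)$ when *every* positive has rank at most $k$. We replace the maximum rank by its geometric mean and find the sharp dependence on dimension. Theorem 3.2(b) shows that this replacement forces a new term. Related ordering problems appear in graph compression (Chierichetti et al., 2009) and in locality-sensitive orderings (Chan et al., 2020).

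Several proof techniques are borrowed: random hierarchical partitions (Bartal, 1996), heavy and light children (Sleator and Tarjan, 1983), the cone argument of Stone (1977), and entropy tensorization. Counting exceptional points in a random geometric tree resembles an argument of Benjamini and Schramm (2001). Passing from trees to grids along a space-filling curve is standard in graph layout (Even et al., 2000).

## 7 Conclusion

The maximum entropy program behind InfoNCE solves a hierarchical clustering problem, up to an explicit additive error. With a shared temperature, the same is true for a power cost exactly when $\gamma<1$. These results concern global optima over unrestricted embeddings, and they are informative when $\log n$ is large compared with $d\log d$. They do not describe training dynamics. We leave open the optimal dependence on $n$ of the gap between $\mathrm{HC}$ and (P1) itself.

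## A Appendix for Proofs

### Preliminary lemmas

Suppose $Y>0$ satisfies $\mathbb P(Y>y)\le b/y$ for all $y>0$. Integrating the tail gives

$$
\mathbb E\log Y\le\log b+1,\qquad \mathbb EY^p\le\frac{b^p}{1-p}\quad(0<p<1).\tag{3}
$$

For a linear order with positions $\sigma_i\in[n]$, write $X_{ij}=|\sigma_i-\sigma_j|$. A set *separates* $i,j$ if it contains exactly one of them.

**Lemma A.1.** *Every order has a random hierarchy with $\mathbb P(|T(i,j)|>y)\le2X_{ij}/y$ for all $i\ne j$ and $y>0$.*

*Proof.* Choose $2^h\ge n$ and shift all positions by a uniform element of $\{0,\dots,2^h-1\}$. Use the dyadic intervals as clusters. The pair lies in different intervals of length $2^u$ with probability at most $X_{ij}/2^u$. For $y\ge1$, take $2^u\le y<2^{u+1}$. For $y<1$ the bound is trivial. ∎

**Lemma A.2.** *Order the $n$ leaves of a full binary tree by placing the smaller child on the left at every node. For each integer $m\ge1$, we can mark at most $2n/m$ nodes so that every pair with $X_{ij}\ge2m$ is separated by a marked node.*

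*Proof.* Assume $n>m$, and call a node *big* if it has more than $m$ leaves. The minimal big nodes are disjoint, so fewer than $n/m$ nodes have two big children. Mark the right child of each such node. Also, for each multiple $t$ of $m$ in $[n]$, mark the right child of the lowest big ancestor of the leaf at position $t$.

Suppose $\sigma_j-\sigma_i\ge2m$. Choose a multiple $t$ of $m$ with $\sigma_i\le t<\sigma_i+m$. The lowest common ancestor $u$ of position $t$ and leaf $j$ is big, and its right child separates $i,j$. If its left child is big, then both children are big. Otherwise, $u$ is the lowest big ancestor of position $t$. In both cases its right child is marked. ∎

**Lemma A.3.** *Suppose the points $z_i$ are distinct. Fix a nonempty set $V$ of objects and $k,\lambda\ge1$. At most $k(C\lambda)^d$ objects $i$ have a partner $j$ such that $V$ separates $i,j$, $r_{ij}\le k$, and $\operatorname{diam}V\le\lambda\rho_{ij}$.*

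*Proof.* Call these objects *exposed*. Let $s=\operatorname{diam}V$ and let $x$ be a point of $V$.

First consider exposed objects within distance $2s$ of $x$. If $s=0$, there is at most one. Otherwise, split them into $(C\lambda)^d$ sets of diameter less than $s/\lambda$. Since $s/\lambda\le\rho_{ij}$ and $r_{ij}\le k$, each set has at most $k+1$ members.

Split the remaining exposed objects into $C^d$ classes, so that the unit directions from $x$ within a class differ by at most $\frac12$. Let $i$ be the farthest member of a class, at distance $D$ from $x$. Since $i\notin V$, its partner $j$ lies in $V$. Any other member $l$, at distance $D'\in(2s,D]$ from $x$, satisfies

$$
\rho_{il}\le(D-D')+D'/2\le D-s\le\rho_{ij}.
$$

So each class also has at most $k+1$ members. ∎

### Proof of Theorem 3.1

Step 1 proves (a). Steps 2 and 3 prove (b). Together with (1), they imply (2).

**Step 1: from a hierarchy to an embedding.** Refine $T$ to a binary tree, which enlarges no $T(i,j)$. Let $b_1(i),b_2(i),\dots\in\{0,1\}$ encode the path to $i$, padded with zeros. Place $i$ at angle $\sum_tb_t(i)\varepsilon^t$ on a great circle.

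For small $\varepsilon$, every $l\notin T(i,j)$ has $\rho_{il}\ge c\rho_{ij}/\varepsilon$. A feasible $\alpha$ therefore has mass $O(\varepsilon^\gamma)$ outside $T(i,j)$. Hence $\ell_{ij}\le\log(|T(i,j)|-1)+o(1)$ as $\varepsilon\to0$. There are finitely many pairs, so (a) holds for small enough $\varepsilon$.

**Step 2: from an embedding to an order.** A small perturbation increases no rank, so assume the points are distinct. Regard the whole set as a *cell* of level $t_0$, where $2^{t_0}$ bounds its diameter. Split each cell of level $t$ into cells of level $t-1$, using Lemma 2.3 with $\Delta=2^{t-1}$. Continue until all cells are singletons.

The *splitting cell* of $i,j$ is the last cell containing both. If its level is $t$, define the *stretch* $\Lambda_{ij}=2^t/\rho_{ij}\ge1$. Summing Lemma 2.3 over the levels with $2^t>\lambda\rho_{ij}$ gives

$$
\mathbb P(\Lambda_{ij}>\lambda)\le C\sqrt d/\lambda.\tag{4}
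$$

Refine the nested family of cells to a full binary tree $G$, and order its leaves as in Lemma A.2. Every cell is an interval of this order. If a node $V$ separates $i,j$, then $V$ is contained in their splitting cell. Thus $\operatorname{diam}V\le\Lambda_{ij}\rho_{ij}$.

**Step 3: the order preserves ranks on average.** Fix $G$ and put

$$
a_{ij}=\big\lceil\log(r_{ij}\Lambda_{ij}^{d+1})\big\rceil\in\{0,1,2,\dots\}.
$$

Fix an integer $a$ and a node $V$. A pair with $a_{ij}=a$ and $2^u\le\Lambda_{ij}<2^{u+1}$ has $r_{ij}\le e^a2^{-u(d+1)}$. By Lemma A.3, the number of queries $i$ that have a partner $j$ with $a_{ij}=a$ and separated from $i$ by $V$ is at most

$$
\sum_{u\ge0}e^a2^{-u(d+1)}(C2^{u+1})^d\le C^de^a.
$$

Each query has probability $1/n$. Apply Lemma A.2 with $m=\lfloor x/2\rfloor$ and sum over the marked nodes. This gives

$$
\mathbb P_\pi(a_{ij}=a,\ X_{ij}>x)\le C^de^a/x
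$$

for $x\ge2$, and the bound is trivial for $x<2$.

Let $q_a=\mathbb P_\pi(a_{ij}=a)$ and $\bar a=\mathbb E_\pi a_{ij}$. By (3), whenever $q_a>0$,

$$
\mathbb E_\pi[\log X_{ij}\mid a_{ij}=a]\le a+\log(1/q_a)+Cd.
$$

Among distributions on the nonnegative integers with a given mean, the geometric distribution has the largest entropy. Thus $H(q)\le\log(1+\bar a)+1$, and

$$
\mathbb E_\pi\log X_{ij}\le\bar a+\log(1+\bar a)+Cd.\tag{5}
$$

By (3) and (4), $\mathbb E_G\bar a\le R+\frac d2\log d+Cd$. Averaging (5) over $G$ with Jensen's inequality yields

$$
\mathbb E_G\mathbb E_\pi\log X_{ij}\le R+\log(1+R)+\tfrac d2\log d+Cd.
$$

By (3), the hierarchy of Lemma A.1 adds at most $1+\log2$. The construction never used $\pi$. ∎

### Proof of Theorem 3.2(a)

Let $N\ge3$ be odd with $N\ge2\sqrt d$. Let $\pi$ be the walk on $\mathbb Z_N^d$ with steps uniform in $\{\pm1\}^d$.

**Step 1: the contrastive loss is small.** We may bound $\mathrm{NCE}_{d,\gamma}$ using configurations in $\mathbb R^d$. Indeed, shrink such a configuration by $\varepsilon$, lift it from a tangent plane to the sphere, and replace $\tau$ by $\varepsilon^\gamma\tau$. As $\varepsilon\to0$, the loss converges to its Euclidean value.

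By volume, a ball of radius $y\sqrt d$ with $y\ge1$ contains at most $(Cy)^d$ lattice points. So for $W\ge1$,

$$
\sum_{x\in\mathbb Z^d}\exp\Big(-d\Big(\frac{\|x\|}{W\sqrt d}\Big)^\gamma\Big)
\le\sum_{t\ge0}\big(CW(t+1)e^{-t^\gamma}\big)^d\le(C_\gamma W)^d.\tag{6}
$$

Fold each coordinate by $x\mapsto\min(x,N-x)$. This maps the torus into $\mathbb Z^d$ and is at most $2^d$-to-one. Neighbors land within distance $\sqrt d$. With $1/\tau=d^{1-\gamma/2}$, the loss is at most $d+d\log(2C_\gamma)$.

**Step 2: a one-dimensional inequality.** Let $U,V$ take values in $\mathbb Z_N$ with $V-U=\pm1$. Denote their joint law by $P$ and their marginals by $f,g$. The following sums run over pairs $(u,v)$ with $v=u\pm1$. Jensen's inequality and Cauchy–Schwarz give

$$
\begin{aligned}
2\log2-H(V|U)-H(U|V)
&=-2\sum P(u,v)\log\frac{\sqrt{f(u)g(v)}}{2P(u,v)}\\
&\ge2-\sum\sqrt{f(u)g(v)}\\
&=\tfrac12\sum\big(\sqrt{f(u)}-\sqrt{g(v)}\big)^2\\
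&\ge\tfrac1{16}\Big(\sum|f(u)-g(v)|\Big)^2.
\end{aligned}
$$

The last sum is at least $\sum_v|f(v-1)-f(v+1)|$. Since $N$ is odd, this is at least $2(\max f-\min f)$. Also, $\max f\ge e^{-H(U)}\ge1/N\ge\min f$. Therefore

$$
2\log2-H(V|U)-H(U|V)\ge\tfrac14\phi(H(U)),\qquad
\phi(h)=(e^{-h}-1/N)^2.\tag{7}
$$

The function $\phi$ is convex and decreasing on $[0,\log N]$.

**Step 3: every hierarchy is costly.** Let $s>0$ be the probability that a step from a uniform point of a set $A$ stays in $A$. Choose $(U,V)$ uniformly among the $s|A|2^d$ directed edges inside $A$. Then both $H(V|U)$ and $H(U|V)$ are at least $\log(s2^d)$.

Let $F_t=(U_{<t},V_{<t})$ denote the first $t-1$ coordinates. By the chain rule, (7) and Jensen's inequality,

$$
\begin{aligned}
-2\log s
&\ge\sum_{t=1}^d\big[2\log2-H(V_t|U_t,F_t)-H(U_t|V_t,F_t)\big]\\
&\ge\frac14\sum_{t=1}^d\phi\big(H(U_t|F_t)\big)
\ge\frac d4\big(|A|^{-1/d}-1/N\big)^2.
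\end{aligned}
$$

The last step uses $\sum_tH(U_t|F_t)\le H(U)\le\log|A|$. If $|A|\le d^{d/2}e^{-du}$ with $u\ge0$, it follows that $s\le\exp(-e^{2u}/32)$.

In any hierarchy, the maximal clusters of size at most $y\ge1$ partition the objects. Hence

$$
\mathbb P_\pi\big(\log|T(i,j)|\le\tfrac d2\log d-du\big)\le\exp(-e^{2u}/32).
$$

Integrating over $u\ge0$ gives $\mathrm{HC}\ge\frac d2\log d-Cd$. ∎

### Proof of Theorem 3.2(b)

**Step 1: representing lines by balls.** We use Elekes's standard incidence configuration. Let $\mathcal P=[N]\times[2N^2]$, and take the $N^3$ lines $y=ax+b$ with $a\in[N]$ and $b\in[N^2]$. Each line contains exactly $N$ points of $\mathcal P$.

In homogeneous coordinates, represent a point by a unit vector $v\in\mathbb R^3$ and a line by a unit normal $u$. The Veronese map $\psi(v)=\sqrt{3/2}\,(vv^\top-I/3)$ takes values in the unit sphere $S^4$ of traceless symmetric matrices. It satisfies

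$$
\langle\psi(u),\psi(v)\rangle=\tfrac32\langle u,v\rangle^2-\tfrac12.
$$

For small $\eta>0$, the cap $\{z:\langle\psi(u),z\rangle\le-\frac12+\eta\}$ contains the incident points in its interior and omits the other points of $\mathcal P$.

Project stereographically from $\psi(v_0)$, where $v_0$ is outside $\mathcal P$ and on none of the lines. For small enough $\eta$, the caps become balls in $\mathbb R^4$ with the same incidences. Move them slightly so that no center is a point of $\mathcal P$.

**Step 2: a recursive graph.** Start with a perfect matching on $2N^2$ objects, embedded so that partners have rank $1$. Given an embedded graph on $k$ objects, with $N^2$ dividing $k$, form the following *gadget*:

- Put a tiny copy of the graph at each point of $\mathcal P$.
- For each line, put $k/N^2$ new objects at the center of its ball. Their positives are uniform on the $Nk$ objects in the copies on that line.

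The gadget has $(2N^3+N)k$ objects, of which $Nk$ are new. If the copies are small enough, the ranks of old positives are unchanged and new positives have rank at most $2Nk$.

Repeat this construction $\lceil3N^2\log N\rceil$ times. At most a $1/N$ fraction of the final objects belong to copies of the initial matching, and $\log\log n=(2+o(1))\log N$. Shrinking the configuration sufficiently and lifting it to $S^d$ increases no rank.

**Step 3: every hierarchy is costly.** Fix a hierarchy of the final graph and one gadget, built from copies of size $k$. Let $i$ be a uniform new object of this gadget and $j$ its positive. We claim that

$$
\mathbb P(|T(i,j)|\le\mu k)\le C\mu^{1/3}/N\qquad(\mu>0).\tag{8}
$$

For $\mu<1$, the probability is at most $\mu/N$, because $j$ is uniform on $Nk$ objects.

For $\mu\ge1$, partition the objects into maximal clusters $A$ of size at most $\mu k$. Let $x_v(A)$ be the fraction of the copy at $v$ that lies in $A$. Put $w_A=\sum_vx_v(A)$, so that $w_A\le\mu$ and $\sum_Aw_A=2N^3$. Assign each line to a cluster $A$ that maximizes the sum of $x_v(A)$ along it. Let $l_A$ count the lines assigned to $A$.

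Apply Lemma 2.5 to these lines and the set $\{v:x_v(A)>y\}$, and integrate over $y\in[0,1]$ using Jensen's inequality. The probability in (8) is then at most

$$
\frac C{N^4}\sum_A\big(w_A^{2/3}l_A^{2/3}+w_A+l_A\big).
$$

We have $w_A^{2/3}\le\mu^{1/3}w_A^{1/3}$ and $\sum_Al_A=N^3$, so Hölder's inequality proves (8).

Integrating (8) gives $\mathbb E\log|T(i,j)|\ge\log(N^3k)-C$. This exceeds the logarithmic rank by at least $2\log N-C$. For objects of the initial matchings, the excess is nonnegative. Every other object is new in exactly one gadget. Thus, for large $N$,

$$
\mathrm{HC}-\mathrm{Rank}_d\ge(1-1/N)(2\log N-C)=(1-o(1))\log\log n.\qquad∎
$$

### Proof of Proposition 4.1

Number the texts by distinct integers, and embed text $j$ in the direction $(1,j,\dots,j^{2\Delta})$. Embed image $i$ in the direction of the coefficient vector of $-\prod_{j\sim i}(x-j)^2$. Every image–text inner product is nonpositive, and it vanishes exactly on edges. As $\tau\to0$, the softmax in each direction becomes uniform on the $\Delta$ neighbors. The loss tends to $\log\Delta$. This is the entropy of each row of $\pi$, so it is also a lower bound.

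On an expander, the maximal clusters of size at most $n/2$ cut a constant fraction of the edges. Each cut edge costs at least $\log(n/2)$. ∎

### Proof of Theorem 5.2

In this proof, constants may depend on $\gamma$ and $\theta$. Step 1 proves the upper bound. Steps 2–4 prove the lower bound.

**Step 1: from blocks to an embedding.** Number the blocks in the leaf order of their hierarchy. Place the $a$-th block at the point $h(a)$ of Lemma 2.4, so that $\rho_{ij}\le4\sqrt d\,M_{ij}^{1/d}$. Set

$$
W=4\big(\mathbb E_\pi M_{ij}^{\gamma/d}\big)^{1/\gamma},\qquad 1/\tau=d\,(W\sqrt d)^{-\gamma}.
$$

Then $\mathbb E_\pi\rho_{ij}^\gamma/\tau\le d$. Write $\kappa(B,B')$ for the kernel value between two blocks. Jensen's inequality and (6) give

$$
\frac1n\sum_i\log\frac{\sum_{l\ne i}e^{-\rho_{il}^\gamma/\tau}}{|B(i)|}
\le\log\Big(\frac1n\sum_{B'}|B'|\sum_B\kappa(B,B')\Big)\le d\log(CW).
$$

Adding the two terms proves the upper bound.

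**Step 2: from an embedding to blocks.** Fix $Z$ and $\tau$, with loss $L$. By continuity, assume the points are distinct. Rescale the sphere so that $1/\tau=d$. Define

$$
\delta_i=\min_{l\ne i}\rho_{il},\qquad
g_{ij}=\rho_{ij}^\gamma-\delta_i^\gamma\ge0,\qquad
S_i=\sum_{l\ne i}e^{-dg_{il}}\ge1.
$$

With $\bar g=\mathbb E_\pi g_{ij}$, we have

$$
L=d\bar g+\frac1n\sum_i\log S_i.\tag{9}
$$

Choose a maximal set $Y$ of objects with pairwise distances at least $\frac12$. Assign each object to a representative in $Y$ at distance less than $\frac12$. The resulting blocks have diameter less than $1$, so

$$
|B(i)|\le1+e^dS_i\le2e^dS_i.\tag{10}
$$

Call a pair *tight* if $1\le\rho_{ij}<2\min(\delta_i,\delta_j)$. Every other pair satisfies $(1+\rho_{ij})^\gamma\le C(1+g_{ij}+g_{ji})$. Since $\pi$ is symmetric,

$$
\mathbb E_\pi\big[(1+\rho_{ij})^\gamma;\ \text{not tight}\big]\le C(1+\bar g).\tag{11}
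$$

The loss does not control the lengths of tight pairs, so we count them instead. Both ends of a tight pair belong to $Y$. The tight partners $j$ of $i$ lie within distance $2\delta_i$ and have $\delta_j>\delta_i/2$. By Lemma 2.2, each object belongs to at most $C^d$ tight pairs.

**Step 3: a tree that separates few tight pairs.** We build the tree $G$ on $Y$ as in the proof of Theorem 3.1, with one change. Fix $\eta=(1+\theta)/2$, and consider a cell $Q$ of level $t$.

The ends of a tight pair with $2^t/\rho_{ij}\le\lambda$ have nearest-neighbor distance greater than $2^t/(2\lambda)$. So $Q$ contains at most $(C\lambda)^d$ such pairs. Let $\Phi$ be the sum of $(2^t/\rho_{ij})^{\eta-d}$ over the tight pairs separated by the partition of $Q$. By Lemma 2.3 and $\eta<1$,

$$
\mathbb E\Phi\le\sum_{u\ge0}(C2^{u+1})^d\cdot C\sqrt d\,2^{-u}\cdot2^{u(\eta-d)}\le C^d.
$$

Condition the partition of $Q$ on $\Phi$ being at most twice this bound, and do the same in every cell. Separation probabilities at most double, so (4) still holds. Each cell is now the splitting cell of at most $C^d\lambda^{d-\eta}$ tight pairs of stretch at most $\lambda$, for every $\lambda\ge1$.

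It follows that each node $V$ separates at most

$$
C^d\lambda^{d-\eta}(2+\log_2\lambda)\tag{12}
$$

tight pairs of stretch at most $\lambda$. For a singleton, this follows from Step 2. Otherwise, let $s=\operatorname{diam}V>0$. The end in $V$ has nearest-neighbor distance at most $s$, so $\rho_{ij}<2s$. The splitting cell contains $V$, and its level satisfies $s\le2^t\le2\lambda s$. There are at most $2+\log_2\lambda$ such cells.

**Step 4: bounding the cost.** Let $X_{ij}$ be the distance between the representatives of $i,j$ in the leaf order of $G$. Probabilities and expectations now include both $\pi$ and $G$.

Each unordered pair has probability at most $2/n$. Combine (4), (12) and Lemma A.2 with $m=\lceil(C\lambda)^d\rceil$. For all $\lambda\ge1$, this gives

$$
\mathbb P\big(\text{tight},\ X_{ij}^{1/d}>C\lambda\big)
\le C\sqrt d/\lambda+C\lambda^{-\eta}(2+\log_2\lambda).
$$

Since $\theta<\eta<1$, integration yields $\mathbb E[X_{ij}^{\theta/d};\ \text{tight}]\le Cd^{\theta/2}$.

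Now suppose $i,j$ have distinct representatives $a,b$. Their splitting cell is an interval of the order and has diameter at most $\Lambda_{ab}(1+\rho_{ij})$. The points of $Y$ are at least $\frac12$ apart, so Lemma 2.2 gives

$$
X_{ij}\le\big(C\Lambda_{ab}(1+\rho_{ij})\big)^d.
$$

By (3), (4), (11) and $\theta\le\gamma$,

$$
\mathbb E\big[X_{ij}^{\theta/d};\ \text{not tight}\big]\le Cd^{\theta/2}(1+\bar g)^{\theta/\gamma}.
$$

Apply Lemma A.1 to the order of the blocks. By (3), some resulting hierarchy satisfies $\mathbb E_\pi M_{ij}^{\theta/d}\le Cd^{\theta/2}(1+\bar g)^{\theta/\gamma}$. Therefore

$$
\frac d\theta\log\mathbb E_\pi M_{ij}^{\theta/d}
\le\frac d2\log d+\frac d\gamma\log(1+\bar g)+Cd
\le\frac d2\log d+d\bar g+Cd.
$$

Together with (9) and (10), this gives $\mathrm{HC}_{\theta/d}\le L+\frac d2\log d+Cd$. ∎

### Proof of Theorem 5.3

The value $\mathrm{HC}_p$ is nondecreasing in $p$, so both sufficiency claims follow from Theorem 5.2. For necessity, we use two families of graphs. Constants may now depend on everything except $n$.

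Both terms in Definition 5.1 are nonnegative. If the cost is bounded, Markov's inequality gives a constant $b$ such that at least half of the objects lie in blocks of size at most $b$. Call these objects *good*. A cluster of at most $m$ blocks has at most $bm$ good objects.

**Step 1: the torus.** Let $\pi$ be the nearest-neighbor walk on $\mathbb Z_N^d$. The folding map from the proof of Theorem 3.2(a) gives $\mathrm{NCE}_{d,\gamma}=O(1)$.

Suppose $\mathrm{HC}_{1/d}$ stays bounded along a sequence $N\to\infty$. Every nonempty proper subset $A$ of the torus has at least $c\min(|A|,n-|A|)^{1-1/d}$ boundary edges (Bollobás and Leader, 1991). For $1\le m\le n/(4b)$, consider the maximal clusters of at most $m$ blocks. A cluster with $k\ge1$ good objects omits at least $n/4\ge k$ objects. Its boundary therefore has at least $ck^{1-1/d}\ge ck(bm)^{-1/d}$ edges.

Summing over clusters gives $\mathbb P_\pi(M_{ij}>m)\ge cm^{-1/d}$. Thus $\mathbb E_\pi M_{ij}^{1/d}\ge c\log n$, a contradiction. This excludes $p\ge1/d$ in (a).

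**Step 2: a noisy matching.** Let $n$ be even and $q>0$. With probability $1-n^{-q}$, the positive is the query's partner in a fixed perfect matching. Otherwise, it is uniform among all candidates. We claim that

$$
\mathrm{HC}_p=O(1)\iff p\le q,\qquad
\mathrm{NCE}_{d,\gamma}=O(1)\iff\gamma/d\le q.\tag{13}
$$

Taking the matched pairs as blocks gives $\mathrm{HC}_p\le\log2+\frac1p\log(1+n^{p-q})$. Together with Theorem 5.2, this proves both implications from right to left.

Suppose $\mathrm{HC}_p$ is bounded along a subsequence. For each $i$, at least $n/4$ good objects $j$ have $M_{ij}>n/(4b)$. So $\mathbb E_\pi M_{ij}^p\ge cn^{p-q}$, which forces $p\le q$.

Suppose $\mathrm{NCE}_{d,\gamma}$ is bounded along a subsequence, and use the blocks from Step 2 of the preceding proof. By (9) and (10), both $\bar g$ and the mean logarithmic block size are bounded. At most $C(1+y)^d$ good objects lie within distance $y$ of any object. Hence $\Omega(n^2)$ pairs have $\rho_{ij}\ge cn^{1/d}$, and only $O(n)$ of them are tight. By (11), $n^{\gamma/d-q}=O(1)$. This proves (13).

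Taking $q=\gamma/d$ excludes $p>\gamma/d$ in (a). Taking $q=p$ excludes $p<\gamma/d$ in (b).

Finally, these graphs have $\mathrm{ME}_{d,\gamma}\le\mathrm{HC}\le\log2+n^{-q}\log n$. Any $q<\gamma/d$ therefore gives the separation stated at the end of Section 5. ∎
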